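# Finite Probabilistic Theories with Universal, Localisable Dilations Are Classical, or Quantum with a Compact Symmetry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical and quantum information theory share two principles about side-information, isolated by Houghton-Larsen: every channel has a universal dilation, and every dilation of a serial composition comes from dilations of the two steps. We determine what these principles imply for a *finite probabilistic theory*. This means a convex causal theory which can store a bit, whose cones of operations are closed and finite-dimensional, and in which each identity channel is a convex component of a discard-and-prepare channel.

There are two possibilities. Either every system can be broadcast, or the theory consists of quantum systems, possibly fermionic, and of all channels between them that are covariant under one compact group of unitary and antiunitary symmetries. Conversely, each such group gives a theory obeying both principles. Neither local tomography nor purification is assumed. In particular, all Bell correlations of these theories are quantum.

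## §1. Introduction and Outline.

Suppose that a channel $T$ is followed by a channel $S$, and that an eavesdropper collects side-information without altering $ST$. One expects that she can do no better than to tap $T$, tap $S$, and combine what she finds. Houghton-Larsen [HL21] calls this *temporal localisability*. A second principle from that work, *universality*, says that each channel has a strongest tap, from which every other tap is obtained in exactly one way.

Both principles hold classically, and neither mentions anything quantum. Section 2.6 of [HL21] asks which theories other than quantum theory are localisable, universal and, in addition, purifiable. We address this question for finite probabilistic theories, and without the hypothesis of purifiability. By Theorem 1.4, such a theory is either classical or is quantum theory with a superselection rule. The Hilbert spaces, the compact symmetry group and the Bose–Fermi grading are all derived.

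**A Dichotomy.** Some side-information is compatible with all other side-information. Localisability transports this property along every channel. We deduce in Section 3 that either every system can be broadcast, or no system leaks anything without being disturbed.

**A Qubit.** In the second case, localisability forces superpositions to exist (Section 4). These yield a two-level system whose states can be multiplied. Its coherences form a field, which is $\mathbb R$ or $\mathbb C$ (Section 5).

**Hilbert Spaces and a Group.** Using this system as a control, we give pure operations phases, sums and adjoints (Section 6). The Doplicher–Roberts theorem then supplies the group (Section 7). Section 8 proves the converse.

## §2. Comparison to Existing Literature.

**Reconstructions.** The derivations of quantum theory in [Har01, MM11, CDP11, BUW23, Nak26] assume a form of local tomography, as does the derivation of hybrid classical–quantum systems in [Nak19]. Such an assumption excludes real, fermionic and symmetry-restricted theories from the outset. Tull [Tul20] obtains real or complex quantum theory without it, but assumes a dagger compact structure and purification. We assume none of these, and no supply of reversible dynamics.

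**Symmetry.** Restricting a theory to its covariant processes is a known way of breaking local tomography [Cen24, SGES26]. Our theorem is a converse: under the two principles, every non-classical finite theory arises in this way from bosonic or fermionic quantum theory.

**Borrowed Ideas.** The passage from pure identities to pure universal dilations is from [HL21, Section 2.5]. Teleportation and superposition were derived from purification in [CDP10, CDP11]. Our central dilations are analogous to the fully compatible observables of [HLP19]. The multiplication in Section 5 is the "spider" of [CD11], and recovering phases from a reference branch is related to a construction in [Tul20].

## §3. Contributions.

For finite probabilistic theories that are universal and temporally localisable, we prove the following:

1. A dichotomy between broadcasting and purification (Theorem 3.4).
2. An identification of the non-classical theories with covariant quantum theories (Theorem 1.4).
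3. The absence of post-quantum Bell correlations (Corollary 1.5).

## 1. Theories, Principles and the Main Theorem

**Definition 1.1.** (Finite Probabilistic Theories.) Let $\Theta$ be a small strict symmetric monoidal category. Its objects are *systems* and its morphisms are *operations*. Operations $\mathbf 1\to A$ are *states*, forming $\mathrm{St}(A)$, and operations $A\to\mathbf 1$ are *effects*. We call $\Theta$ a *finite probabilistic theory* if the following hold.

- **(T1)** Each $\mathrm{Op}(A,B)$ is a closed pointed convex cone in a finite-dimensional real vector space. Both compositions are bilinear, and $\mathrm{Op}(\mathbf 1,\mathbf 1)=[0,\infty)$.
- **(T2)** Each system has an effect $\mathrm{tr}_A$, the *trash*, with $\mathrm{tr}_{A\otimes B}=\mathrm{tr}_A\otimes\mathrm{tr}_B$ and $\mathrm{tr}_{\mathbf 1}=1$. A *channel* is an operation $T$ with $\mathrm{tr}\,T=\mathrm{tr}$, and a state which is a channel is *normalised*.
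- **(T3)** An operation $f$ is determined by the numbers $e(f\otimes\mathrm{id}_R)t$, where $R$, $t$ and $e$ range over systems, states and effects.
- **(T4)** Some system $C$ has normalised states $\gamma_0,\gamma_1$ and effects $p_0+p_1=\mathrm{tr}$ with $p_i\gamma_j=\delta_{ij}$.
- **(T5)** Each system has a normalised state $s_A$ such that $\lambda\, s_A\mathrm{tr}_A-\mathrm{id}_A$ is an operation for some $\lambda>0$.

Condition (T5) expresses finite capacity: one who discards a system and guesses has some chance of reproducing it, correlations included.

Write $f\le g$ if $g-f$ is an operation, and $f\preceq g$ if $f\le\lambda g$ for some $\lambda>0$. An operation is *extreme* if it spans an extreme ray. It is *internal* if it $\preceq$-dominates its whole cone, or equivalently lies in the relative interior. Every operation is a finite sum of extreme ones, and order intervals are compact. For $f:A\to B$ and $L:A\to B\otimes E$, (T5) gives

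$$f\preceq (fs_A)\,\mathrm{tr}_A,\qquad f\preceq s_B(\mathrm{tr}\,f),\qquad L\preceq\big((\mathrm{id}\otimes\mathrm{tr})L\big)\otimes s_E. \tag{1}$$

Thus $s_A$ and $\mathrm{tr}_A$ are internal, and $\mathrm{tr}\,fs_A=0$ implies $f=0$.

We call $L$ a *dilation* of $f$ if $(\mathrm{id}\otimes\mathrm{tr})L=f$, and a *weak dilation* if $(\mathrm{id}\otimes\mathrm{tr})L\preceq f$. A non-zero $f$ is *pure* if all its weak dilations have the form $f\otimes t$. Pure operations are extreme, but the converse may fail. A system is *broadcastable* if some channel $A\to A\otimes A$ has both marginals equal to $\mathrm{id}_A$.

**Definition 1.2.** (The Two Principles [HL21].)

- $\Theta$ is *universal* if every channel has a dilation $U$ such that each of its dilations equals $(\mathrm{id}\otimes\Gamma)U$ for a unique channel $\Gamma$.
- $\Theta$ is *temporally localisable* if, for channels $T$ and $S$, every dilation of $ST$ equals $(\mathrm{id}\otimes\Gamma)(M\otimes\mathrm{id})L$. Here $L$ dilates $T$, $M$ dilates $S$, and $\Gamma$ is a channel on the two environments.

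**Definition 1.3.** (Covariant Quantum Theory.) A *symmetry type* is a compact group $G$ with a continuous homomorphism $\nu:G\to\{\pm1\}$ and a central element $\kappa\in\ker\nu$ with $\kappa^2=1$. A *$G$-algebra* is a non-zero finite-dimensional C\*-algebra on which $G$ acts continuously by \*-automorphisms, linearly where $\nu=1$ and conjugate-linearly where $\nu=-1$. The action of $\kappa$ grades the algebra.

Composites are graded tensor products, with the signed swap. An operation from $\mathfrak A$ to $\mathfrak B$ is a $G$-equivariant completely positive map $\mathfrak B\to\mathfrak A$, and channels are unital. The theory $\mathbf{QIT}^G$ has as systems those $G$-algebras whose even central elements are scalars. These are the algebras $M_n$, and the algebras $M_n\oplus M_n$ with $\kappa$ exchanging the summands.

The trivial group gives ordinary quantum theory. The group $\{1,\kappa\}$ gives fermions, including unpaired Majorana modes. A single conjugate-linear involution gives real and quaternionic systems. The group $SO(3)$ gives spins without a reference frame.

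**Theorem 1.4.** (Classification.) *Let $\Theta$ be a finite probabilistic theory which is universal and temporally localisable. Exactly one of the following holds.*

**(I)** *Every system is broadcastable, and its normalised states form a simplex.*

**(II)** *For some symmetry type $G$, there is a full and faithful strong symmetric monoidal functor $\Theta\to\mathbf{QIT}^G$, which is linear on operations and preserves trashes.*

*Conversely, every $\mathbf{QIT}^G$ is finite, universal and temporally localisable.*

**Corollary 1.5.** (Bell Correlations.) *In such a theory, every behaviour obtained by local measurements on a shared state, among any number of parties, is a finite-dimensional tensor-product quantum behaviour.*

*Proof.* In case (I), each party can broadcast and perform all its measurements at once, so the behaviour is local. In case (II), effects are even. The even parts of the parties' algebras generate an ordinary tensor product, to which we restrict the state. ∎

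Until Section 8, $\Theta$ satisfies the hypotheses of Theorem 1.4.

## 2. Bending Wires

The bit of (T4) lets us pass between channels and operations in two ways. First, if $g:A\to B$ has $\mathrm{tr}\,g\le\mathrm{tr}$, then

$$\hat g=g\otimes\gamma_0+s_B(\mathrm{tr}-\mathrm{tr}\,g)\otimes\gamma_1$$

is a channel. Secondly, if $N$ has marginal $h\le T$ for a channel $T$, then $N\otimes\gamma_0+(T-h)\otimes s_E\otimes\gamma_1$ dilates $T$. In both cases $p_0$ recovers the original operation.

Hence both principles also produce all *weak* dilations, if we allow $\Gamma$ to be an operation. Also, a channel is pure as soon as all its dilations are products.

**Lemma 2.1.** (Universality for Operations.) *Let $U\in\mathrm{St}(Y\otimes E)$ be a universal dilation of a normalised state $w$. Then $g\mapsto(\mathrm{id}\otimes g)U$ is a bijection from $\mathrm{Op}(E,X)$ onto the weak dilations of $w$ with environment $X$.*

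*Proof.* Only injectivity remains. If $g$ and $g'$ have the same image, then after a common rescaling so do $\hat g$ and $\hat g'$. Hence $\hat g=\hat g'$. ∎

**Lemma 2.2.** (Duals.) *Let $\eta\in\mathrm{St}(A\otimes A^*)$ be a universal dilation of $s_A$. There is an effect $\varepsilon$ on $A^*\otimes A$ with*

$$(\mathrm{id}\otimes\varepsilon)(\eta\otimes\mathrm{id})=\mathrm{id}_A,\qquad(\varepsilon\otimes\mathrm{id})(\mathrm{id}\otimes\eta)=\mathrm{id}_{A^*}.$$

*Proof.* By (T5), $\mathrm{id}_A$ is a weak dilation of the composition $s_A\mathrm{tr}_A$, with trivial environment. So $\mathrm{id}_A=(\mathrm{id}\otimes e)(M\otimes L)$, where $M$ dilates $s_A$, $L$ dilates $\mathrm{tr}_A$ and $e$ is an effect. Deriving $M$ from $\eta$ gives the first identity. It implies that the left side of the second fixes $\eta$, so Lemma 2.1 applies. ∎

We call $\eta$ the *cup* and $\varepsilon$ the *cap*. They let us *bend* inputs into outputs, identifying $\mathrm{Op}(A,B)$ with $\mathrm{St}(B\otimes A^*)$ as cones. By (1), $L$ is a weak dilation of $f$ exactly when $L\preceq f\otimes s_E$. Therefore bending preserves weak dilations and purity. Since a bent trash is an internal state,

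$$f\text{ pure and }L\preceq f\otimes\mathrm{tr}_X\quad\Longrightarrow\quad L=f\otimes e\text{ for an effect }e.\tag{2}$$

Bending all wires gives the transpose $f^T:B^*\to A^*$, which reverses composition. Every general statement about composition, $\preceq$ and purity thus has a valid *dual*.

## 3. A Dichotomy

A dilation $L\in\mathrm{St}(Y\otimes F)$ of a normalised state $w$ is *central* if, for every dilation $N\in\mathrm{St}(Y\otimes X)$ of $w$, some state of $Y\otimes X\otimes F$ has marginals $N$ and $L$.

**Lemma 3.1.** (Centrality Spreads.) *If $L$ is a central dilation of $w$ and $S,S'$ are channels, then $(S\otimes S')L$ is a central dilation of $Sw$.*

*Proof.* Any dilation of $Sw$ is $(\mathrm{id}\otimes\Gamma)(M\otimes\mathrm{id})N$, where $N$ dilates $w$ and $M$ dilates $S$. Apply $M$, $\Gamma$ and $S'$ to a joint extension of $N$ and $L$. ∎

**Proposition 3.2.** (One Classical System Suffices.) *If some broadcastable system has two distinct normalised states, then (I) holds.*

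*Proof.* Let $\Delta$ broadcast that system. Choose distinct extreme normalised states $t_0,t_1$ and an effect $e\le\mathrm{tr}$ with $et_0\neq et_1$. By extremality, $(\mathrm{id}\otimes e)\Delta t_j=(et_j)t_j$. So repeatedly broadcasting $t_j$ and measuring the copy gives independent, identically distributed outcomes. The law of large numbers and compactness yield effects $e_0+e_1=\mathrm{tr}$ with $e_it_j=\delta_{ij}$.

Let $w=\lambda_0w_0+\lambda_1w_1$ be any convex combination of normalised states, and put $t=\lambda_0t_0+\lambda_1t_1$. The dilation $\Delta t$ of $t$ is central, because $\Delta$ can be applied to any other dilation. Apply Lemma 3.1 with $S=\sum w_ie_i$ and $S'=\sum\gamma_ie_i$. It shows that $\sum\lambda_iw_i\otimes\gamma_i$ is central. Applying $p_0$ to a joint extension gives:

$(*)$ *If $N$ dilates a normalised state $w$ and $w'\le w$, then some $N'\le N$ dilates $w'$.*

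Take $N=\sum\lambda_i w_i\otimes\gamma_i$ in $(*)$. We see that every state below a sum splits into states below the summands. So an extreme state below a sum of extreme states is proportional to one of them. Distinct extreme rays are therefore linearly independent, and the normalised states form a simplex.

Next let $L\in\mathrm{St}(Y\otimes F)$ and $N\in\mathrm{St}(Y\otimes X)$ both dilate $w$. By (1), $\delta L\le w\otimes s_F$ for some $\delta\in(0,1)$. By $(*)$, there is a state $R$ with $\delta R\le N\otimes s_F$ whose marginal on $Y\otimes F$ is $L$. Its marginal $N'$ on $Y\otimes X$ dilates $w$ and satisfies $\delta N'\le N$. If $N$ is an extreme point of the compact convex set of such dilations, then $N'=N$. By convexity, $L$ has a joint extension with every $N$.

Finally, regard the cup as a dilation of its $A^*$-marginal. A joint extension of the cup with itself bends into a broadcasting channel for $A$. ∎

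Without local tomography, a system with only one normalised state can still be non-trivial. The next argument rules out broadcastable systems of this kind when Proposition 3.2 does not apply.

**Proposition 3.3.** (No Hidden Leaks.) *If every broadcastable system has only one normalised state, then every identity is pure.*

*Proof.* Let $J:A\to A\otimes Z$ be a universal dilation of $\mathrm{id}_A$. Applying $J$ twice gives a dilation $(\mathrm{id}\otimes\Delta)J$, and by uniqueness $\Delta$ broadcasts $Z$. Put $s=s_Z$. It suffices to prove $\mathrm{id}_Z=s\,\mathrm{tr}$, for then $J=\mathrm{id}_A\otimes s$.

Let $J':Z\to Z\otimes Z'$ be a universal dilation of $\mathrm{id}_Z$. Since $\Delta$ derives from $J'$, the channel $h=(\mathrm{tr}\otimes\mathrm{id})J'$ has a left inverse. The system $Z'\otimes Z'$ is broadcastable, so its normalised state $(h\otimes\mathrm{id})J's$ is a product. Hence $J's$ is a product, and so is $Ms$ for every dilation $M$ of $\mathrm{id}_Z$.

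Let $\Delta_n:Z\to Z^{\otimes n}$ be a channel with all marginals equal to the identity. Then $\Delta_ns=s^{\otimes n}$, this being the only normalised state. Let $\eta$ be the cup of $Z$. Localisability gives

$$\eta^{\otimes n}=(\mathrm{id}\otimes\Gamma)(M\otimes\mathrm{id})N,$$

where $N$ dilates $s$ and $M$ dilates $\Delta_n$. For each of its $n$ outputs, $M$ is a dilation of $\mathrm{id}_Z$. Hence $Ms$ is the product of $s^{\otimes n}$ with a state of the environment. Inserting $\mathrm{id}_Z\le\lambda s\,\mathrm{tr}$ between $N$ and $M$ gives

$$\eta^{\otimes n}\le\lambda\,s^{\otimes n}\otimes\sigma_n$$

for a normalised state $\sigma_n$, with $\lambda$ independent of $n$.

By (T3), the effects of $Z^{\otimes n}$ form a single ray. After bending, so do the states of $(Z^*)^{\otimes n}$. Thus $\sigma_n=\sigma_1^{\otimes n}$. Evaluating $e^{\otimes n}$ and letting $n\to\infty$ shows that $e\eta\le e(s\otimes\sigma_1)$ for every effect $e\le\mathrm{tr}$. The same holds for $\mathrm{tr}-e$, so $\eta=s\otimes\sigma_1$. Bending gives $\mathrm{id}_Z=s\,\mathrm{tr}$. ∎

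**Theorem 3.4.** (Dichotomy.) *Either (I) holds or every identity is pure, and not both.*

*Proof.* Combine the two propositions. A broadcastable system with pure identity has only one normalised state, which is false for $C$. ∎

## 4. Pure Operations and Superpositions

**In Sections 4–7 we assume that every identity is pure.** Cups and caps are then pure as well.

**Lemma 4.1.** (Calculus of Pure Operations.)

1. *Universal dilations of states are pure. Every non-zero operation has a pure dilation.*
2. *Tensor products of pure operations are pure.*
3. *If $g$ is pure, every weak dilation of $gf$ equals $(g\otimes\mathrm{id})L$ for a weak dilation $L$ of $f$. In particular, compositions of pure operations are pure or zero, and $h\preceq gf$ implies $h=gf'$ with $f'\preceq f$.*
4. *An extreme effect which is non-zero on some pure state is pure. Hence every pure state has a pure effect which is non-zero on it.*
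5. *If $h$ in (3) is pure, then $f'$ can be chosen pure.*

*Proof.* (1) Let $U\in\mathrm{St}(Y\otimes E)$ be universal. A dilation of $U$ is $(\mathrm{id}\otimes\Gamma)U$, and by uniqueness $\Gamma$ dilates $\mathrm{id}_E$. It is therefore a product. The second statement follows by bending.

(2) By bending, consider pure states $f$ and $g$. A weak dilation of $f\otimes g$ is one of $f$, so it equals $f\otimes t$. Here $t$ is a weak dilation of $g$.

(3) By bending, (2) and rescaling, we may assume that $f$ is a normalised state and that $\mathrm{tr}\,g\le\mathrm{tr}$. Let $N$ be a weak dilation of $gf$. Then $N\otimes\gamma_0$, with $\gamma_0$ counted as output, is a weak dilation of $\hat gf$. It therefore equals $(\mathrm{id}\otimes\Gamma)(M\otimes\mathrm{id})L$, where $M$ dilates $\hat g$ and $L$ dilates $f$. Applying $p_0$ to the output bit turns $M$ into a dilation of $g$, which has the form $g\otimes t$. Absorb $t$ and $\Gamma$ into $L$.

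(4) Let $e$ be an extreme effect on $A$ with $e\varphi>0$ for a pure $\varphi$. Let $k:A\to E$ be a pure dilation of $e$. For every effect $e'$ we have $e'k\preceq e$, so $e'k$ is a multiple of $e$. By (T3), $ks_A$ is then proportional to the pure state $k\varphi$. By (1) and (2) of Sections 1 and 2, $k$ is proportional to $(k\varphi)\otimes e$. Since $k$ is pure, so is $e$. For the last statement, take a suitable extreme summand of $\mathrm{tr}$.

(5) Assume again that $f$ is a state. We can replace $f'$ by a multiple of one of its extreme summands. If $e$ is a pure effect with $eh>0$, then the pure effect $eg$ is non-zero on $f'$. Now use the dual of (4). ∎

**Corollary 4.2.** (Factorisation.) *Let $g:A\to B$ be pure. If $h:D\to B$ satisfies $hs_D\preceq gs_A$, then $h=gh'$. Dually, if $h:A\to D$ satisfies $\mathrm{tr}\,h\preceq\mathrm{tr}\,g$, then $h=h'g$. If $h$ is pure, $h'$ can be chosen pure. A pure $g:A\to A$ with $gs_A$ internal has a pure inverse.*

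*Proof.* We have $h\preceq g(s_A\mathrm{tr}_D)$, so Lemma 4.1 applies. For the last statement take $h=\mathrm{id}$. A right inverse in a finite-dimensional algebra is an inverse. ∎

Two pure states are *linked* if some pure effect is non-zero on both. The notion extends to pure operations by bending. In particular, two pure effects are linked if both are non-zero on some pure state.

**Lemma 4.3.** (Superposition.) *Let $x_i\in\mathrm{St}(X)$ and $y_i\in\mathrm{St}(Y)$ be pure, for $i=0,1$. Let $u_i,v_i$ be effects with $u_ix_j=v_iy_j=\delta_{ij}$ and with $u_0+u_1$ internal. Put $z_i=x_i\otimes y_i$ and $\beta_i=u_i\otimes v_i$.*

1. *If $z\preceq z_0+z_1$ and $\beta_1z=0$, then $z$ is a multiple of $z_0$. The same holds with $0$ and $1$ exchanged.*
2. *If $z_0,z_1$ are linked, some pure $z\preceq z_0+z_1$ has $\beta_0z>0$ and $\beta_1z>0$.*

*Proof.* For $z\preceq z_0+z_1$, extremality of $y_i$ and $x_i$ gives

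$$(u_i\otimes\mathrm{id})z=(\beta_iz)\,y_i,\qquad(\mathrm{id}\otimes v_i)z=(\beta_iz)\,x_i.$$

If $\beta_1z=0$, the $Y$-marginal of $z$ is dominated by $y_0$. So $z=t\otimes y_0$, and applying $v_0$ shows that $t$ is a multiple of $x_0$.

For the second claim, suppose that every extreme $z\preceq z_0+z_1$ is killed by $\beta_0$ or $\beta_1$. Then every $z\preceq z_0+z_1$ equals $\sum(\beta_iz)z_i$. Bend a pure dilation of $z_0+z_1$ into a pure $\iota:D\to X\otimes Y$. By Lemma 4.1(3), $\iota$ maps $\mathrm{St}(D)$ onto $\{z\preceq z_0+z_1\}$.Let $e$ link $z_0$ and $z_1$. By (T3), $e\iota=\sum(ez_i)\,\beta_i\iota$. The two terms are linearly independent, which contradicts the purity of $e\iota$.

So some extreme $z$ has $\beta_0z,\beta_1z>0$. Choose a pure $v\le v_0$ with $vy_0>0$, using Lemma 4.1(4). Then $(\mathrm{id}\otimes v)z$ is a non-zero multiple of $x_0$. Hence a pure product effect is non-zero on $z$, and $z$ is pure. ∎

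## 5. A Qubit

A *two-level system* is a system $Q$ with linked pure states $c_0,c_1$ and pure effects $q_0,q_1$, such that $q_ic_j=\delta_{ij}$ and both $c_0+c_1$ and $q_0+q_1$ are internal.

**Lemma 5.1.** (Existence.) *There is a two-level system.*

*Proof.* We first improve the bit of (T4). Take the tensor product of pure dilations of $\gamma_0$ and $\gamma_1$, and also the same state with the two copies of $C$ swapped. These two pure states are perfectly distinguishable. So we may assume that $C$ has pure states $c_i$ with $p_ic_j=\delta_{ij}$. By Lemma 4.1(4), choose pure effects $q_i\preceq p_i$ with $q_ic_i=1$.

The states $c_i\otimes q_i^T$ are linked by the cap. Replacing $C$ by $C\otimes C^*$, normalising, and choosing the $q_i$ anew, we may also assume that $c_0,c_1$ are linked.

Apply Lemma 4.3 to the states $c_i\otimes q_i^T$. After bending, we obtain a pure $g\preceq c_0q_0+c_1q_1$ with $gc_i=\lambda_ic_i$ and $q_ig=\lambda_iq_i$, where $\lambda_i>0$. Thus

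$$gs_C\preceq c_0+c_1\preceq g^2s_C,\qquad\mathrm{tr}\,g\preceq q_0+q_1\preceq\mathrm{tr}\,g^2.$$

By Corollary 4.2, $g=g^2h=h'g^2$ with $h,h'$ pure. Then $\pi=gh=h'g$ is a pure idempotent with $\pi g=g\pi=g$. In particular $\pi c_i=c_i$.

Bend a universal dilation of $(c_0+c_1)/2$ into a pure $\iota:Q\to C$. It is a monomorphism by Lemma 2.1. By Corollary 4.2, $\pi=\iota\rho$ with $\rho$ pure, and $\iota$ factors through $\pi$. Hence $\iota\rho\iota=\iota$, so $\rho\iota=\mathrm{id}_Q$.

Equip $Q$ with the states $\rho c_i$ and the effects $q_i\iota$. The states are linked, since $\iota\rho c_i=c_i$. Their sum is internal, since every state satisfies $x=\rho\iota x$ and $\iota x\preceq c_0+c_1$. The sum of the effects is internal, since every effect satisfies $e=e\rho h'g\iota\preceq(q_0+q_1)\iota$. ∎

Fix a two-level system $Q$ and a pure effect $e_+$ linking $c_0,c_1$. By the dual of Lemma 4.1(4), all extreme states of $Q$ are pure.

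**Lemma 5.2.** (Maps out of $Q$.)

1. *A state killed by $q_{1-i}$ is a multiple of $c_i$.*
2. *The effects $q_0,q_1$ are linked, and so are any two pure states of $Q$.*
3. *If $y_0,y_1\in\mathrm{St}(Y)$ are linked, some pure $g:Q\to Y$ sends each $c_i$ to a positive multiple of $y_i$.*

*Proof.* By Lemma 4.1(3), every state of $Q$ is $x=(\mathrm{id}\otimes e_+)z$ with $z\preceq\sum c_i\otimes c_i$. Here $q_ix=(e_+c_i)(q_i\otimes q_i)z$. So Lemma 4.3 gives (1), and also a pure state $x_+$ with $q_0x_+,q_1x_+>0$. Any two pure states are linked by one of $q_0$, $q_1$, $e_+$.

For (3), apply Lemma 4.3 to the linked states $c_i\otimes(y_i\otimes q_i^T)$. Bending gives a pure map $Q\to Q\otimes Y$ sending $c_i$ to a positive multiple of $c_i\otimes y_i$. Compose it with $e_+\otimes\mathrm{id}$. ∎

By (2), $Q^*$ is also a two-level system, so all results on $Q$ have duals. Rescale the $c_i$ and $q_i$ so that $q_0x_+=q_1x_+=1$.

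**Lemma 5.3.** (Multiplication.) *There is a pure $\mu:Q\otimes Q\to Q$ which is associative and commutative with unit $x_+$. It satisfies $q_i\mu=q_i\otimes q_i$ and $\mu(c_i\otimes\mathrm{id})=c_iq_i$.*

*Proof.* Let $\mathcal D_n$ consist of the operations $f\preceq\sum c_iq_i^{\otimes n}$. The two summands are linked, by $e_+$ and $x_+^{\otimes n}$. By Lemmas 5.2(3) and 4.1(3), a pure $g$ maps $\mathrm{St}(Q)$ onto the bent form of $\mathcal D_n$. Following $g$ by evaluation at $x_+^{\otimes n}$ gives a pure map $Q\to Q$ which rescales each $c_i$, and is therefore invertible. Hence evaluation is a bijection $\mathcal D_n\to\mathrm{St}(Q)$, and the preimage $\mu_n$ of $x_+$ is pure.

Put $\mu=\mu_2$. Uniqueness gives commutativity, associativity and $\mu(x_+\otimes\mathrm{id})=\mu_1$. It also gives $\mu_1^2=\mu_1$, and since $\mu_1$ is invertible, $\mu_1=\mathrm{id}$. In each of the last two identities, the left side is dominated by the pure right side. Evaluating at $x_+$ fixes the scalar. ∎

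The span of $\mathrm{St}(Q)$ is thus a commutative algebra $\mathbb Rc_0\oplus\mathbb Rc_1\oplus\mathbb K$, where $\mathbb K=\ker q_0\cap\ker q_1$. We write its elements as $x=(x_0,x_1,w)$, and these multiply componentwise. We have $\mathbb K\neq0$, because $x_+$ is pure.

Call a pure state *generic* if $x_0x_1>0$. For generic $x$, the pure map $m_x=\mu(x\otimes\mathrm{id})$ sends $c_i$ to $x_ic_i$, so it is invertible.

**Proposition 5.4.** (The Bloch Ball.)

1. *The invertible pure maps $Q\to Q$ act transitively on pure states, and every non-zero state is pure or internal. The same holds for effects.*
2. *$\mathbb K$ is $\mathbb R$ or $\mathbb C$. The pure states are the non-zero $(x_0,x_1,w)$ with $x_i\ge0$ and $|w|^2=x_0x_1$.*
3. *Two pure states $y_0,y_1$ of a system are linked if and only if $y_i=gc_i$ for a pure $g$.*

*Proof.* We first show that some generic $x$ has $x_0\neq x_1$. Otherwise $\ell=q_0-q_1$ vanishes on all generic states. Since $x_+\preceq c_0+c_1$, we can write

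$$c_0+c_1=t+\lambda_0c_0+\lambda_1c_1,$$

where $t$ is a non-empty sum of generic states. Applying $\ell$ gives $\lambda_0=\lambda_1$. So $c_0+c_1$ is itself a sum of generic states.

Take a pure $g$ sending $c_0,c_1$ to positive multiples of $c_0,x_+$. By the dual of Lemma 5.2(1), $q_1g$ is a positive multiple of $q_1$. For generic $y$, the state $gy$ is therefore generic or a multiple of $c_1$, and $\ell gy\le0$. It follows that $\ell g(c_0+c_1)\le0$. But this number equals $\ell gc_0>0$, a contradiction.

(1) Rescaling $m_x$ or its inverse gives an invertible pure $\alpha$ with $\alpha c_0=\lambda c_0$, $q_0\alpha=\lambda q_0$ and $q_1\alpha=q_1$, where $\lambda<1$. Let $y$ be a state which is not a multiple of $c_0$, so that $q_1y>0$. The sequence $\alpha^ny$ is bounded, and by Lemma 5.2(1) it converges to $(q_1y)c_1$. So $c_0+\alpha^ny$ is internal for large $n$. Applying $\alpha^{-n}$ shows that $c_0+y$ is internal.

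If $y$ is pure, a pure map sending $c_0,c_1$ to positive multiples of $y,c_0$ is therefore invertible. This proves transitivity. Consequently any two non-proportional pure states have an internal sum. This proves (1) for states, and the statement for effects is dual.

(2) Let $x_0,x_1>0$ and $w\neq0$. The state $(x_0,x_1,0)$ is internal, and the states with these first two coordinates form a bounded set. By (1), $(x_0,x_1,rw)$ is pure for exactly one $r>0$. Multiplication by $w$ is thus invertible on $\mathbb K$. So $\mathbb K$ is a field of finite degree over $\mathbb R$.

The set of $w$ with $(1,1,w)$ pure is compact, closed under multiplication and does not contain $0$. As it meets every ray, it equals $\{|w|=1\}$.

All positive pairs $x_0,x_1$ occur in generic states. By composing with a suitable $m_x$, we can therefore arrange $gc_i=y_i$ in Lemma 5.2(3). In particular, some pure $g$ exchanges $c_0$ and $c_1$. It also exchanges $q_0$ and $q_1$, so it preserves $\mathbb K$ and the modulus on $\mathbb K$. For generic $x$, the product of $x$ and $gx$ is the pure state $(x_0x_1,x_0x_1,w\cdot gw)$. Hence $|w|^2=x_0x_1$.

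(3) One direction was just shown. Conversely, suppose that $g$ is pure and both $gc_i$ are non-zero. The effect $\mathrm{tr}\,g$ is pure or internal. In either case it dominates a pure effect $e$ linking $c_0,c_1$. By Corollary 4.2, $e=e'g$ with $e'$ pure, and $e'$ links $gc_0,gc_1$. ∎

We write $\langle w\rangle=(1,|w|^2,w)$, so that $\langle0\rangle=c_0$ and $\langle1\rangle=x_+$.

## 6. Phases, Sums and Adjoints

A *pointed system* is a system $A$ with a pure state $a$ and a pure effect $\bar a$ such that $\bar aa=1$. Tensor products and duals of pointed systems are pointed in the evident way. For pointed $A$ and $B$, define

$$\mathrm{Hom}(A,B)=\{F:A\to Q\otimes B\ \text{pure}\mid(q_0\otimes\mathrm{id})F=b\bar a\},\qquad|F|^2=(q_1\otimes\mathrm{id})F.$$

In quantum theory, an element of $\mathrm{Hom}(\mathbf 1,A)$ is the state given by $|0\rangle|a\rangle+|1\rangle|\psi\rangle$. It records the vector $\psi$ together with its phase.

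We compose by merging the controls:

$$F'\bullet F=(\mu\otimes\mathrm{id})(\mathrm{id}_Q\otimes F')F.$$

Likewise, $F\boxtimes F'$ is $F\otimes F'$ with the two controls merged. By Lemma 5.3, these compositions are associative and obey the interchange law. Moreover,

$$|F'\bullet F|^2=|F'|^2|F|^2,\qquad|F\boxtimes F'|^2=|F|^2\otimes|F'|^2.$$

Let $\chi=\mathrm{id}_Q-c_0q_0-c_1q_1$, always acting on the control.

**Proposition 6.1.** (Linear Structure.)

1. *The map $F\mapsto\chi F$ identifies $\mathrm{Hom}(A,B)$ with a finite-dimensional real vector space. We have $\mathrm{Hom}(\mathbf 1,\mathbf 1)=\mathbb K$. Scalar multiplication by $\boxtimes$ makes each $\mathrm{Hom}(A,B)$ a $\mathbb K$-space, and both compositions are $\mathbb K$-bilinear.*
2. *The formula $\|\Psi\|^2=\mathrm{tr}\,|\Psi|^2$ defines a Hilbert norm on $\mathrm{Hom}(\mathbf 1,A)$.*
3. *Every pure operation linked to $b\bar a$ equals $|F|^2$ for some $F\in\mathrm{Hom}(A,B)$.*
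4. *Composition is a perfect pairing of $\mathrm{Hom}(A,\mathbf 1)$ with $\mathrm{Hom}(\mathbf 1,A)$.*
5. *If $|F|^2=|F'|^2$, then $F'=wF$ with $|w|=1$.*

*Proof.* By bending, it suffices to treat $H=\mathrm{Hom}(\mathbf 1,A)$.

(1) Distinct $\Psi_1,\Psi_2\in H$ are linked by $q_0\otimes\bar a$. So they are the images of $c_0,c_1$ under a pure $g:Q\to Q\otimes A$. By equation (2), $(q_0\otimes\mathrm{id})g=ae$, where $e=(q_0\otimes\bar a)g$ is pure. By Proposition 5.4(1), we may precompose $g$ with an invertible pure map so that $e=q_0$. Then $g\langle w\rangle\in H$ for all $w$, and $\Psi_j=g\langle w_j\rangle$ with $w_1\neq w_2$.

The $Q$-marginal of $gc_1$ is killed by $q_0$, so $gc_1=c_1\otimes t$ for some state $t$. Hence

$$\chi g\langle w\rangle=\chi gc_0+\chi g(0,0,w)\tag{3}$$

is real-affine in $w$. So $\chi H$ contains the line through any two of its points. It also contains $0=\chi(c_0\otimes a)$, and is therefore a linear subspace.

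For injectivity, note that $t\neq0$. Otherwise $w\mapsto g\langle w\rangle$ would be a non-constant affine map into a closed pointed cone. Take a pure map $Q\to Q\otimes Q^*$ sending $c_i$ to $c_i\otimes q_i^T$. Follow it by $g\otimes\mathrm{id}$, and then by the cap on the control and $Q^*$. The resulting pure map sends $c_0,c_1$ to $a,t$. By Proposition 5.4(3), some pure $e'$ has $e'a=1$ and $e't>0$.

The pure map $g'=(\mathrm{id}\otimes e')g$ sends $c_1$ to a positive multiple of $c_1$, and $q_0g'c_0=1$. So $g'(c_0+c_1)$ is internal and $g'$ is invertible. Therefore

$$(\mathrm{id}\otimes e')\Psi_1\neq(\mathrm{id}\otimes e')\Psi_2.\tag{4}$$

Both sides have the form $\langle w\rangle$, so $\chi\Psi_1\neq\chi\Psi_2$.

Lemma 5.3 gives $\chi\mu=\mu(\chi\otimes\chi)$, which proves real bilinearity. The statements about $\mathbb K$ follow from the associativity and commutativity of $\mu$.

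(2) By equation (3), the function $\|\Psi\|^2$ is a polynomial of degree at most two on every real affine line. It is therefore such a polynomial on $H$. Also $\|w\Psi\|^2=|w|^2\|\Psi\|^2$. If $|\Psi|^2=0$, the $Q$-marginal of $\Psi$ is a multiple of $c_0$. Then $\Psi=c_0\otimes a$, which is the zero vector.

(3) If $\psi$ is linked to $a$, then $c_1\otimes\psi$ is linked to $c_0\otimes a$. Take a pure $g$ sending $c_0$ to $c_0\otimes a$ and $c_1$ to $c_1\otimes\psi$. The operation $(q_i\otimes\mathrm{id})g$ kills $c_{1-i}$, so it is a weak dilation of the pure effect $q_i$. It thus equals $aq_0$ for $i=0$ and $\psi q_1$ for $i=1$. Hence $gx_+\in H$ and $|gx_+|^2=\psi$.

(4) Apply equation (4) to a non-zero $\Psi$ and the zero vector. We obtain a pure $e'$ with $e'a=1$ and $e'|\Psi|^2\neq0$. By part (3), $e'=|\Lambda|^2$ for some $\Lambda\in\mathrm{Hom}(A,\mathbf 1)$, and then $\Lambda\bullet\Psi\neq0$. The same argument for $A^*$ shows that the two dimensions agree.

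(5) By part (4), every linear functional has the same modulus on $F$ as on $F'$. ∎

**Proposition 6.2.** (The Linear Category.) *Pointed systems and the spaces $\mathrm{Hom}(A,B)$ form a $\mathbb K$-linear symmetric monoidal category $\mathcal T$ with duals. The map $F\mapsto|F|^2$ is a symmetric monoidal functor.*

*Proof.* Let $g:A\to B$ be pure with $ga=b$ and $\bar bg=\bar a$. By Proposition 6.1(3) and (5), there is a unique $[g]\in\mathrm{Hom}(A,B)$ with

$$|[g]|^2=g,\qquad(\mathrm{id}\otimes\bar b)[g]a=x_+.$$

We claim that $[g]\bullet F=(\mathrm{id}\otimes g)F$ for $F\in\mathrm{Hom}(D,A)$. Both sides are $\mathbb K$-linear in $F$, and by Proposition 6.1(5) they agree up to a phase for each $F$. Linearity makes that phase constant. Testing on $F=x_+\otimes a\bar d$ shows that it is $1$. In the same way, $F\bullet[g]=Fg$.

Uniqueness gives $[g']\bullet[g]=[g'g]$ and $[g]\boxtimes[g']=[g\otimes g']$. Hence the $[\mathrm{id}]$ are identities and the $[\mathrm{swap}]$ form a symmetry, which is natural because $\mu$ is commutative.

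Cups and caps are linked to the corresponding points, so they lift to $\mathcal T$. By Proposition 6.1(5), the two identities of Lemma 2.2 hold for the lifts up to phases. Rescale so that the first holds exactly. The second composite is then an invertible idempotent, hence the identity. ∎

We write $1_A$ for $[\mathrm{id}_A]$. An *adjoint* of $F\in\mathrm{Hom}(A,B)$ is an $F^\dagger\in\mathrm{Hom}(B,A)$ such that, for every $X$, the morphisms $F\boxtimes1_X$ and $F^\dagger\boxtimes1_X$ act as adjoint maps between $\mathrm{Hom}(\mathbf 1,A\otimes X)$ and $\mathrm{Hom}(\mathbf 1,B\otimes X)$. Taking $X=A^*$ shows that these actions are faithful. In particular, adjoints are unique.

**Proposition 6.3.** (Adjoints.) *Every morphism of $\mathcal T$ has an adjoint, and the symmetry is unitary.*

*Proof.* Swaps preserve norms, so they are unitary. It follows that the morphisms with adjoints are closed under linear combinations and both compositions.

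Every morphism is built from identities, a vector and a lifted cap. So it suffices to treat $\mathrm{Hom}(\mathbf 1,A)$ and $\mathrm{Hom}(A,\mathbf 1)$. These have equal dimension, so the first case implies the second. By linearity, we need only treat unit vectors $\Psi$ for which the normalised pure state $\varphi=|\Psi|^2$ has $\bar a\varphi\neq0$.

Among the effects $e\le\mathrm{tr}$ with $e\varphi=1$, choose one that minimises $es_A$. Let $k:A\to B$ be a pure dilation of $e$. Point $B$ by $b=k\varphi$ and some $\bar b$. Then $k$ is linked to $b\bar a$, as witnessed by $\bar b$ and $\varphi$. So $k=|F|^2$ for some $F$.

Put $\Pi=x_+\otimes b\bar b\in\mathrm{Hom}(B,B)$ and $P=1_B-\Pi$. Since $P\bullet(x_+\otimes b)=0$, the effect $e'=\delta\,\mathrm{tr}\,|P|^2$ vanishes on $b$. For small $\delta>0$ we have $e'\le\mathrm{tr}$, so $(\mathrm{tr}-e')k$ is a competitor to $e$. Minimality gives $e'ks_A=0$. Thus $P\bullet F=0$, whence $k=b\bar bk$ and $e=\bar bk$.

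So $e=|\Lambda|^2$ for $\Lambda=(x_+\otimes\bar b)\bullet F$. Adjust the phase of $\Lambda$ so that $\Lambda\bullet\Psi=1$. Now $\Psi\boxtimes1_X$ acts as an isometry. Since $e\le\mathrm{tr}$, its left inverse $\Lambda\boxtimes1_X$ acts as a contraction. A contractive left inverse of an isometry is its adjoint. ∎

## 7. The Symmetry Group

We use the following form of the Doplicher–Roberts theorem ([DR89]; see [HM06, Appendix B]).

**Theorem 7.1.** (Doplicher–Roberts.) *Consider a small complex C\*-tensor category with a unitary symmetry, duals, direct sums, subobjects and $\mathrm{End}(\mathbf 1)=\mathbb C$. It admits a unitary symmetric tensor functor $\mathcal H$ to finite-dimensional $\mathbb Z_2$-graded Hilbert spaces, with even maps and the signed swap. This functor is unique up to unitary monoidal isomorphism. Its unitary monoidal automorphisms form a compact group $G_0$, and $\mathcal H$ maps morphisms bijectively onto $G_0$-equivariant maps.*

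By Section 6, the theorem applies to $\mathcal T$, after we complexify if $\mathbb K=\mathbb R$ and formally add direct sums and subobjects. Let $\kappa\in G_0$ be the grading. If $\mathbb K=\mathbb C$, put $G=G_0$.

If $\mathbb K=\mathbb R$, the complex conjugate of $\mathcal H|_{\mathcal T}$ extends to a second such functor. Uniqueness then gives an even antiunitary monoidal automorphism $j$ of $\mathcal H|_{\mathcal T}$. Put $G=G_0\cup jG_0$. The $G_0$-equivariant maps are the $\mathcal HF+i\,\mathcal HF'$ with $F,F'$ in $\mathcal T$, and such a map commutes with $j$ exactly when $F'=0$.

In both cases $G$ is a symmetry type, and $\mathcal H$ identifies $\mathrm{Hom}(A,B)$ with the $G$-equivariant complex-linear maps $\mathcal HA\to\mathcal HB$.

**Proposition 7.2.** (Pointed Systems.) *On pointed systems and all operations between them, the assignment $A\mapsto\mathrm{End}(\mathcal HA)$ extends to a functor as in (II).*

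*Proof.* For $V\in\mathrm{Hom}(A,B\otimes X)$, define an operation of $\Theta$ and one of $\mathbf{QIT}^G$ by

$$f_V=(\mathrm{id}\otimes\mathrm{tr})|V|^2,\qquad\Phi_V(x)=(\mathcal HV)^*(x\otimes1)\,\mathcal HV.$$

Put $Y=B\otimes A^*$, and let $\Psi$ lift the cup $\eta$ of $A$. For $F\in\mathrm{Hom}(Y,Y')$ we have

$$\mathrm{tr}\,|F|^2(f_V\otimes\mathrm{id})\eta=\big\langle\mathcal H\Psi,(\Phi_V\otimes\mathrm{id})\big((\mathcal HF)^*\mathcal HF\big)\mathcal H\Psi\big\rangle.\tag{5}$$

Indeed, each side is the squared norm of the vector obtained by applying $V$ and then $F$ to $\Psi$.

*The tests in (5) separate operations on both sides.* Suppose an effect on $Y$ is non-zero on the point $y$. It has a pure dilation $k:Y\to Y'$, which lifts to $\mathcal T$ when $Y'$ is pointed by $ky$. So the effects $\mathrm{tr}\,|F|^2$ span all effects, and the left tests separate by (T3) and bending.

On the right, an equivariant Hermiticity-preserving map $\Phi$ defines a functional $\langle\mathcal H\Psi,(\Phi\otimes\mathrm{id})(\cdot)\mathcal H\Psi\rangle$. Its density $J_\Phi$ is an invariant Hermitian operator on $\mathcal HY$. It determines $\Phi$, because $\mathcal H\Psi$ has full Schmidt rank. The operators $(\mathcal HF)^*\mathcal HF$ include all invariant positive operators, so they separate such densities.

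Consequently, the $f_V$ and the $\Phi_V$ obey the same real linear relations.

*The $f_V$ are dense in $\mathrm{Op}(A,B)$.* The operations $f$ with $\bar bfa>0$ are dense. Take a pure dilation $k:A\to B\otimes X$ of such an $f$, and point $X$ by $(\bar b\otimes\mathrm{id})ka$. Proposition 6.1(3) lifts $k$ to some $V$, and $f=f_V$.

*Every equivariant completely positive $\Phi$ is some $\Phi_V$.* The image under $\mathcal H$ of the lifted cup of $Y$ has an invertible invariant reduced density $D$ on $\mathcal HY$. Apply the equivariant operator $J_\Phi^{1/2}D^{-1/2}$ to that vector. We obtain an invariant vector with reduced density $J_\Phi$. Bending it in $\mathcal T$ gives $V\in\mathrm{Hom}(A,B\otimes Y^*)$ with $\Phi_V=\Phi$.

Both cones are closed, so $f_V\mapsto\Phi_V$ extends to a linear isomorphism between them. It respects both compositions, since these are computed on each side by composing the $V$'s. It also respects identities, swaps and trashes, which come from identities and swaps of $\mathcal T$. ∎

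**Proposition 7.3.** (All Systems.) *If every identity is pure, then (II) holds.*

*Proof.* A system $A$ need not have a pure state. However, the channels $\mathrm{id}\otimes s_{A^*}$ and $\mathrm{id}\otimes\mathrm{tr}$ make it a retract of $A\otimes A^*$, which is pointed by the cup.

By the Choi–Effros theorem [CE77], the range of an idempotent unital completely positive map $\pi$ on a C\*-algebra is a C\*-algebra under the product $\pi(xy)$, with its inherited matrix order. If $\pi$ is equivariant, this range is a $G$-algebra. Thus idempotent channels split among $G$-algebras. The functor of Proposition 7.2 therefore extends to retracts, and remains full, faithful, linear, trash-preserving and strong symmetric monoidal.

Let $\mathfrak A$ and $\mathfrak A'$ be the images of $A$ and $A^*$. Invertible channels between C\*-algebras are \*-isomorphisms, so $\mathfrak A\otimes\mathfrak A'$ is a matrix algebra. If $z\in\mathfrak A$ is even and central, then $z\otimes1$ is central and hence scalar. So $\mathfrak A$ is a system of $\mathbf{QIT}^G$. ∎

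## 8. The Converse

Here we use Paschke's construction [Pas73], whose universal property is studied in [WW17]. We also use two facts about graded central simple algebras [Wal64]. They are closed under graded tensor products. Moreover, a unital graded inclusion $\mathfrak B\subseteq\mathfrak P$ of two such algebras gives $\mathfrak P=\mathfrak B\otimes\mathfrak E$, where the graded commutant $\mathfrak E$ is again of this kind.

**Proposition 8.1.** (The Models.) *The theory $\mathbf{QIT}^G$ is finite, universal and temporally localisable, and its identities are pure.*

*Proof.* A *realisation* of a channel $\Phi:\mathfrak B\to\mathfrak A$ is a finite-dimensional Hilbert $\mathfrak A$-module $M$ with compatible actions of $\mathfrak B$ and $G$, and an invariant vector $\xi$ such that $\Phi(b)=\langle\xi,b\xi\rangle$. Paschke's construction gives a realisation $M_0$ spanned by $\mathfrak B\xi\mathfrak A$. Its inner product is determined by $\Phi$, so every realisation contains it.

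The algebra of operators on $M$ has the same graded centre as $\mathfrak A$. It is thus a system, and factors as $\mathfrak B\otimes\mathfrak E_M$. So $U_M=\langle\xi,\cdot\,\xi\rangle$ is a dilation of $\Phi$.

Let $P$ project onto $M_0$, and let $\tau$ be the normalised trace. The channels $x\mapsto PxP$ and $x\mapsto x+\tau(x)(1-P)$ derive $U_M$ and $U_{M_0}$ from each other. A realisation $M$ of any dilation of $\Phi$ is also a realisation of $\Phi$, and that dilation derives from $U_M$. Hence every dilation derives from every $U_M$.

An element $x\in\mathfrak E_{M_0}$ is determined by the values $\langle\xi,bx\xi\rangle$. So derivations from $U_{M_0}$ are unique, and the theory is universal. For $\Phi=\mathrm{id}$ we have $\mathfrak E_{M_0}=\mathbb C$, so identities are pure.

If $M$ and $M'$ realise consecutive channels, then $M'\otimes_{\mathfrak B}M$ realises their composition. Its environment is $\mathfrak E_{M'}\otimes\mathfrak E_M$. Indeed, its operator algebra is the graded tensor product of that of $M'$ with $\mathfrak E_M$. This is immediate for a free graded module $M'$, and follows in general by taking a corner. So the associated dilation is the composition of $U_M$ and $U_{M'}$, which proves temporal localisability.

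Conditions (T1), (T2) and (T4) are immediate, and (T5) holds with $s_A=\tau$. For (T3), the universal dilation of $\tau$ pairs $\mathfrak A$ non-degenerately with its environment, and invariant states are separated by invariant effects. ∎

*Proof of Theorem 1.4.* By Theorem 3.4 and Proposition 7.3, (I) or (II) holds. Under (II) all identities are pure, so the cases exclude each other. Proposition 8.1 is the converse. ∎

## 9. Summary and Outlook

Among finite probabilistic theories, two principles which hold classically allow only broadcastable theories and covariant quantum theories. The second case contains all the finite, localisable, universal and purifiable theories about which [HL21] asks. The dichotomy also shows that no such theory can contain both a qubit and a bit whose identity channel can be broadcast.

We leave three questions open.

1. In case (I) we have proved broadcastability and simpliciality, but no finer classification. Does every such theory consist of finite sets with a group action and equivariant stochastic maps?
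2. Can universality be weakened to completeness, that is, can the uniqueness of $\Gamma$ be dropped?
3. What replaces the compact group when (T5) fails?
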